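# THE COMPLEXITY OF RELU NETWORK EVALUATION WITH UNLIMITED PREPROCESSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ReLU network is affine on each of its linear regions, so one might hope to precompute the geometry and replace the forward pass by a short search. We determine how much this can save. We work in unit-cost real arithmetic without a floor function, allow randomization and unlimited storage, and take weights and inputs of polynomially many bits. For $L$ layers of width $d$, with $C\log d\le L\le 2^d/d$ and $C$ a large constant, the worst-case cost of one query is $\Theta(Ld^2/\log d)$. Thus preprocessing saves a logarithmic factor on every such network, and on some it saves no more. For input dimension $d_0\le d$, in the corresponding range of parameters, the cost is $\Theta(Ld_0^2\log(2d/d_0)/\log d_0)$. The lower bound holds for predicting one output bit with probability $2/3$, and it counts only the stored numbers that a query reads. It therefore also limits online caching and mixtures of experts of any total size. The hard networks use high precision, and the upper bound uses exponential storage.

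## 1 INTRODUCTION

A trained network is evaluated many times, so it is natural to spend effort once in order to make each later query cheap. For ReLU networks the apparent room for savings is large. A forward pass through $L$ layers of width $d$ takes $\Theta(Ld^2)$ operations. If the linear region of the input is known and its affine map is stored, $O(d^2)$ operations suffice.

Anonymous (2027) develops this observation for batches. That paper saves a factor $\min(L,d)$ when region labels are supplied and the batch meets few regions, and it identifies point location as the remaining obstacle. Its matrix-multiplication lower bound concerns one layer and requires the weights to be part of the input. The cost of querying a *fixed* deep network is left undetermined.

The two classical methods give little here. Counting affine pieces yields $\Omega(Ld)$, and counting independent constants in one affine map yields $\Omega(d^2)$. They leave open the possibility that a good data structure pays only the sum of these bounds. We show that the true cost is within a logarithmic factor of the whole forward pass, and that this logarithm can be saved.

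### 1.1 Our Results

Networks have $L$ layers, input dimension $d_0$, hidden width $d$, and at most $d_0$ outputs. Logarithms are binary. The previews below assume, for a large absolute constant $C$, that

$$C\le d_0\le d,\qquad L\ge C\log d_0,\qquad Ld\le 2^{d_0}. \tag{1}$$

Put

$$\Psi=\frac{Ld_0^2\,\log(2d/d_0)}{\log d_0}.$$

At uniform width $d_0=d$ this is $Ld^2/\log d$. Costs count unit-cost real operations and comparisons at query time. Preprocessing and storage are free.

**Theorem 1.1** (The cost of a query; informal version of Corollary 4.6)**.** *For weights and inputs of $(Ld)^c$ bits, with $c$ any sufficiently large constant, the worst-case randomized cost of evaluating a preprocessed network is $\Theta(\Psi)$. Answering $B$ queries, each before the next arrives, costs $\Theta(B\Psi)$.*

The largest possible number of regions is $R_{\max}=2^{\Theta(Ld_0\log(2d/d_0))}$ (Montúfar et al., 2014; Serra et al., 2018). So Theorem 1.1 gives the region count an operational meaning: a query costs as much as $\log_{d_0}R_{\max}$ inner products. The upper bound adapts to the actual count.

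**Theorem 1.2** (Location at the rate of the region count; informal version of Theorem 3.1)**.** *Fix any network and a set of inputs meeting $R$ of its regions, all with polynomial bit length. After preprocessing, each of these inputs is evaluated exactly, with probability $1-1/(Ld)$, in*
$$O\!\left(\frac{d_0\log R+d_0^2\log(Ld)}{\log d_0}+Ld_0^{3/2}\log d\right)$$
*operations.*

The formal statement allows real weights and inputs. It needs only a bound on the dynamic range of the pre-activations, which enters through its double logarithm.

The lower bound survives when computation is much cheaper than memory access.

**Theorem 1.3** (Stored numbers must be read; informal version of Theorem 4.1)**.** *For every time bound $t$ there are a network and an input distribution, with entries of $(tLd)^{O(1)}$ bits and output in $\{0,1\}$, such that every data structure predicting the output with probability $2/3$ in time $t$ reads $\Omega(\Psi)$ stored real numbers on some query. Apart from the bound on bit length, the same holds when queries may use a finite set of operations definable in an o-minimal structure, such as $\exp$ and $\log$.*

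**Table 1:** Query costs at uniform width with unlimited preprocessing, under (1) and at polynomial bit length. The new upper bounds are randomized. The third row is Theorem 3.1 with $D=2$.

| Setting | Classical bound | This paper |
|---|---|---|
| Every network | $O(Ld^2)$ | $O(Ld^2/\log d)$ |
| Some network | $\Omega(Ld+d^2)$ | $\Omega(Ld^2/\log d)$ |
| At most $(Ld)^{O(d)}$ regions | $O(Ld^2)$ | $O((Ld+d^2)\log(Ld))$ |
| $B$ online queries, worst case | $O(BLd^2)$ | $\Theta(BLd^2/\log d)$ |

### 1.2 Our Techniques

**Fingerprinting a layer.** The algorithm keeps a list of all rounded forward passes that remain possible. It rescales the undecided units of the current layer so that no small set of them dominates on much of the list. It then projects the rescaled pre-activations to a random plane, which takes two inner products with precomputed vectors. Either the list shrinks by a factor $\sqrt{d_0}$, or most survivors agree with the true vector and reveal many of its signs. The initial list is only moderately longer than the list of regions.

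**Digits with input-dependent values.** A hard input encodes sparse random digits at widely separated scales. The value of a nonzero digit is an inner product with its own weight vector, and this value obscures all later digits until it is subtracted. A network of uniform width decodes $\Omega(d)$ such digits in $O(\log d)$ layers.

**Simulation and entropy.** We simulate an arbitrary query algorithm while revealing digits only as needed. An unresolved test has a boundary near the input, and we record where that boundary lies. A nonzero digit shifts this position by an amount that depends on its weights, so the records have high entropy when many digits are found. But the same records are largely determined by the real constants on one computation path. Counting sign patterns then shows that this path has many constants.

### 1.3 Other Related Work

Point location in time polynomial in the dimension goes back to Meyer auf der Heide (1984) and Meiser (1993). Hopkins et al. (2020) locate a point among $n$ hyperplanes with $O(d_0\log^2d_0\,\log(n/\delta))$ linear queries and error probability $\delta$. Used layer by layer, this costs $O(Ld_0^2\log^2d_0\,\log(Ld))$, which exceeds a forward pass at uniform width. Our algorithm shares their use of rescaling and random linear combinations. It also uses the idea of the halving algorithm (Littlestone, 1988).

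Preprocessing saves logarithmic factors in matrix–vector multiplication over small alphabets (Williams, 2007; Liberty & Zucker, 2009). For a generic real matrix it saves only a constant factor (Winograd, 1970). Our algorithm never forms the hidden products.

Ben-Or (1983) and Grigoriev et al. (1997) bound the depth of computation trees by logarithms of component and face counts. At uniform width those logarithms are $O(Ld)$. Saha et al. (2026) prove lower bounds linear in the depth for transformers whose weights are inputs to the computation. Boix-Adserà (2025) shows that a hard-gated mixture-of-experts layer with fewer than $d/2$ active neurons and at most $e^{cd}$ expert configurations cannot approximate the identity on Gaussian inputs. Theorem 1.3 concerns a constructed distribution and places no separate limit on the number of experts.

The simulation is in the spirit of query-to-communication lifting (Raz & McKenzie, 1999). Counting the behaviors of a real program by sign patterns follows Goldberg & Jerrum (1995). The decoding network adapts bit extraction (Bartlett et al., 1998) and folding (Montúfar et al., 2014).

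### 1.4 Discussion

A mixture of experts is a data structure whose reads are its active parameters, including those of its routers. By Theorem 1.3, for each budget of work per input, some network of uniform width needs $\Omega(Ld^2/\log d)$ active parameters in every such replacement, however many parameters are stored.

The online bound applies to caching schemes, including the certificate method of Anonymous (2027). It also shows that the speedup that paper obtains from fast matrix multiplication depends on seeing several inputs before answering.

These are worst-case statements, and we make no claim of hardness for trained networks. High precision is unavoidable in this model: an input with $\beta$-bit coordinates can be identified outright by $O(d_0\beta)$ comparisons.

### 1.5 Open Problems

**Storage and range.** Can the logarithm be saved with polynomial storage, or on all real inputs with no restriction on range?

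**Offline batches.** Our bound shows that the cost $Ld^{2+o(1)}$ for thin batches in Anonymous (2027) is optimal up to the $d^{o(1)}$ factor under (1), even with preprocessing. We do not determine the cost of larger batches presented all at once.

### 1.6 Paper Organization

Section 2 defines the model. Section 3 gives the algorithm. Section 4 proves the lower bound and combines the two. Appendix A proves the geometric facts stated in Section 2.

## 2 PRELIMINARIES

### 2.1 The Computational Model

A data structure is a finite *computation tree*, chosen with full knowledge of the network. Each internal node performs one step of one of three kinds.

- A *read* returns an arbitrary real constant attached to that node.
- An *operation* applies one of $+,-,\times,\div,\sqrt{\ }$ to input coordinates, earlier values, $0$ or $1$. Undefined results are set to $0$.
- A *test* branches on whether a value is positive.

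A leaf names the computed values to be output, or carries a bit. The cost of a query is the length of its path. A randomized data structure is a distribution over trees. The model includes real RAMs with tables of any size, provided real data influence addresses only through comparisons.

The *shape* of a node lists the steps and test outcomes leading to it, with the constants erased. Distinct nodes of a tree have distinct shapes. For a shape $\varsigma$ with at most $r$ reads and $\gamma\in\mathbb R^r$, let $X(\varsigma,\gamma)$ be the set of inputs that produce those outcomes when the $i$-th read returns $\gamma_i$.

The lower bound uses only the following properties of the allowed operations. Unmarked norms and distances are Euclidean, and $[n]=\{1,\dots,n\}$.

**Lemma 2.1** (Tameness)**.** *Let $2\le m\le t$ and $r\le t$. There is an integer $\Lambda\ge2$, with $\log\Lambda\le t^{O(1)}$, such that the following hold for shapes on $\mathbb R^{2m}$ with at most $t$ steps and $r$ reads, and for $1\le k\le m$.*

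*(a) There are at most $\Lambda$ shapes.*

*(b) For every $\varsigma,\gamma$ and affine map $\phi:\mathbb R^k\to\mathbb R^{2m}$, some open ball of radius $1/\Lambda$, centered in $[0,1]^k\cap\Lambda^{-1}\mathbb Z^k$, is contained in or disjoint from $\phi^{-1}(X(\varsigma,\gamma))$.*

*(c) A* proximity predicate *is a statement about $(\gamma,G)\in\mathbb R^r\times\mathbb R^{m\times m}$ of the form*
$$\exists h\in\mathbb R^k:\quad \|h-y\|^2<\rho\ \text{ and }\ (u,\,Gu+Eh)\in X(\varsigma,\gamma), \tag{2}$$
*where $k,\varsigma,\rho$, the vectors $u,y$ and the matrix $E$ are fixed. Any $n$ proximity predicates take at most $(\Lambda n)^{r+m^2}$ joint truth values.*

*If finitely many operations definable in one o-minimal expansion of the real field are added, (a)–(c) hold for some finite $\Lambda$.*

The proof is in Appendix A.

### 2.2 ReLU Networks and Their Linear Regions

Let $\sigma(z)=\max(z,0)$. A network computes $h_1=W_1x+b_1$, then $h_\ell=W_\ell\sigma(h_{\ell-1})+b_\ell$, and outputs $f(x)=h_L$. The *pattern* of $x$ records which hidden pre-activations $h_{\ell j}$ are positive. A *region* is the set of inputs with a given pattern. Once the pattern below layer $\ell$ is fixed, $h_\ell$ is a fixed affine function of $x$.

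Each layer splits a region of the preceding layers into at most $\sum_{i\le d_0}\binom di$ parts. Hence the number $R$ of regions satisfies

$$\log R\le Ld_0\log(ed/d_0). \tag{3}$$

An input has *range* $\Gamma\ge2$ if all its nonzero hidden pre-activations have absolute value in $[1/\Gamma,\Gamma]$. If the weights, biases and input are rationals of at most $\beta$ bits, clearing denominators gives $\log\Gamma=O(Ld^2\beta)$.

## 3 SAVING A LOGARITHM

**Theorem 3.1** (Evaluation by fingerprints)**.** *Let $f$ have real weights, with $L\ge2$ and $2\le d_0\le d$. Let $\mathcal X$ be a set of inputs of range $\Gamma$ that meets $R$ regions, and put $\lambda=\log(Ld\log\Gamma)$. For every $D\in[2,d]$ there is a randomized tree of depth*
$$O\!\left(d_0^2+(d_0+\lambda)\left(\frac{\log R+d_0\lambda}{\log D}+LD\log d\right)\right) \tag{4}$$
*that, for each $x\in\mathcal X$, outputs $f(x)$ exactly with probability at least $1-1/(Ld)$.*

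### 3.1 Balancing and Projecting

The first lemma provides the rescaling. It is a form of duality for the assignment problem.

**Lemma 3.2** (Balancing)**.** *Let $\mathcal C$ be a finite nonempty multiset of vectors in $(\mathbb R\setminus\{0\})^I$. There are $\zeta_j>0$ such that, for every $J\subseteq I$, at most a fraction $|J|/|I|$ of the $\tau\in\mathcal C$ have all maximizers of $\zeta_j|\tau_j|$ in $J$.*

*Proof.* The function
$$y\mapsto\frac1{|\mathcal C|}\sum_{\tau\in\mathcal C}\max_j\,(y_j+\ln|\tau_j|)-\frac1{|I|}\sum_jy_j$$
is convex, piecewise linear and bounded below, so it attains its minimum. Put $\zeta_j=e^{y_j}$ at a minimizer. The one-sided derivative in the direction $-\mathbf 1_J$ equals $|J|/|I|$ minus the stated fraction, and it is nonnegative. ∎

The second lemma says that two random coordinates fingerprint a direction.

**Lemma 3.3** (Planar fingerprints)**.** *Let nonzero vectors $z,z'$ make an angle $\alpha$. Let $\Pi$ be a two-row matrix of independent standard Gaussians, and let $\alpha'$ be the angle between $\Pi z$ and $\Pi z'$. For $0<\psi\le1/2$,*
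$$\Pr[\alpha'>\psi]\le\alpha/\psi,\qquad \Pr[\alpha'\le2\psi]=O(\psi/\alpha)\quad\text{if }\alpha>0.$$

*Proof.* A uniformly random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$. For a uniform unit vector $e\in\mathbb R^2$, the vector $\Pi^\top e$ is standard Gaussian. Hence $\mathbb E\alpha'=\alpha$, and Markov's inequality gives the first bound.

For the second, the case $\alpha=\pi$ is immediate. Otherwise $\Pi z$ and $\Pi z'$ are positive multiples of $g$ and $g\cos\alpha+g'\sin\alpha$, with $g,g'$ independent standard Gaussians in the plane. Rotate $g$ onto the positive first axis. Since $\cot\alpha\le1/\alpha$, the event $\alpha'\le2\psi$ implies
$$|g'_2|\le\tan(2\psi)\,(\|g\|/\alpha+|g'_1|).$$
The variable $g'_2$ is independent of the right side and has bounded density. ∎

### 3.2 The Algorithm

*Proof of Theorem 3.1.* Put $\psi=2^{-c\lambda}$ and $\eta=\psi^2$, for a large constant $c$.

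*Traces.* Let $\bar h_{\ell j}=h_{\ell j}-1/(2\Gamma)$. On $\mathcal X$ this is positive exactly when $h_{\ell j}$ is, and its absolute value lies in $[1/(2\Gamma),2\Gamma]$. The *trace* of $x$ is the vector of all hidden $\bar h_{\ell j}(x)$, each rounded toward zero to a signed power of $1+\eta$.

Within one region, the trace is determined by the signs of $O(Ld\log\Gamma/\eta)$ affine functions of $x$. Any $n$ affine functions on $\mathbb R^{d_0}$ have $(O(n))^{d_0}$ sign vectors. So the set $\mathcal C_0$ of traces of $\mathcal X$ satisfies
$$\log|\mathcal C_0|\le\log R+O(cd_0\lambda).$$

*A round.* Start with $\mathcal C=\mathcal C_0$ and determine the pattern layer by layer, keeping $\mathcal C$ from one layer to the next. Let $I$ be the set of undecided units of the current layer $\ell$. Apply Lemma 3.2 to the restrictions of the traces in $\mathcal C$ to these units. Let $z$ be the vector $(\zeta_j\bar h_{\ell j}(x))_{j\in I}$ divided by its maximum norm, and define $z^\tau$ in the same way for each trace $\tau$. Then do the following.

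1. Draw a fresh $\Pi$. Find an arc of the circle, of length at most $\psi$, containing the direction of $\Pi z$.
2. Let $\mathcal C'$ consist of the $\tau\in\mathcal C$ for which the direction of $\Pi z^\tau$ is within $\psi$ of that arc. Abort if $\mathcal C'$ is empty.
3. If $|\mathcal C'|>|\mathcal C|/D$, take a vote. Declare $j$ active if more than half of $\mathcal C'$ has $z_j^\tau\ge1/2$, and inactive if more than half has $z_j^\tau\le-1/2$. Abort if fewer than $3|I|/(4D)$ units are declared.
4. Replace $\mathcal C$ by $\mathcal C'$ and remove the declared units from $I$.

When every hidden unit is decided, apply the stored affine map of the pattern, in $O(d_0^2)$ steps.

*Cost.* Only step 1 involves $x$. Everything else is determined by the random choices and earlier test outcomes, and is built into the tree. Up to a positive factor, $\Pi z$ is a pair of affine functions of $x$ with stored coefficients. Computing the pair and bisecting the circle takes $O(d_0+\lambda)$ steps.

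Apart from a round that aborts, there are at most $\log|\mathcal C_0|/\log D$ rounds without a vote. Each vote removes a fraction $3/(4D)$ of $I$ or more, so there are $O(D\log d)$ votes per layer. This gives (4).

*Correctness.* Fix $x$ and its trace $\tau^*$. Suppose that $\tau^*\in\mathcal C$ and all earlier declarations are right. Rounding changes each coordinate by a relative amount at most $\eta$, so the angle between $z$ and $z^{\tau^*}$ is at most $2\eta$. By Lemma 3.3, $\tau^*$ is discarded with probability at most $2\psi$.

Call $\tau$ *near* if $\|z^\tau-z\|_\infty\le1/8$, and *far* otherwise. Vectors of maximum norm $1$ at angle $\alpha$ differ by at most $2\sqrt d\,\alpha$ in that norm. So a far trace makes an angle of at least $1/(16\sqrt d)$ with $z$, and survives with probability $O(\psi\sqrt d)$. Except with probability $O(\psi d^2)$, therefore, $\tau^*$ survives and at most $|\mathcal C|/(4D)$ far traces do.

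Suppose this happens and a vote is taken. Then more than three quarters of the survivors are near. Every majority contains a near trace, so every declaration is right. Put $J=\{j:|z_j|\ge7/8\}$. All near traces vote alike on each $j\in J$, so every unit of $J$ is declared. Moreover, all maximizing coordinates of a near trace lie in $J$, and there are more than $3|\mathcal C|/(4D)$ near traces. Lemma 3.2 gives $|J|\ge3|I|/(4D)$, so the round does not abort.

There are $O(c\,2^{2\lambda})$ rounds. The total failure probability is $O(c\,2^{(4-c)\lambda})$, which is at most $2^{-\lambda}\le1/(Ld)$ for large $c$. ∎

## 4 NO MORE THAN A LOGARITHM CAN BE SAVED

**Theorem 4.1** (Lower bound on reads)**.** *Assume (1) and let $t\ge d_0$. There are a scalar-output network $f$ and a finitely supported input distribution, all with rational entries of $(tLd)^{O(1)}$ bits, such that $f\in\{0,1\}$ on the support and the following holds. Every tree of depth at most $t$ whose leaf bit equals $f(x)$ with probability at least $7/12$ has a path with $\Omega(\Psi)$ reads. The implied constants are absolute.*

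*For each o-minimal extension in Lemma 2.1, the same holds without the bound on bit length.*

### 4.1 The Hard Distribution

Fix integers $2\le m\le t$, $r\le t$, $S\ge m$ and $K\ge1$, and take $\Lambda$ from Lemma 2.1. Two further integers $M$ and $b\ge4$ are chosen below. Put
$$p=\frac1{2S},\qquad A=m2^bM^m,\qquad Q=A^2.$$
There are three independent sources of randomness.

- **Weights.** $W$ consists of independent uniform vectors $w_{jk}\in[2^b]^m$, for $j\in[m]$ and $0\le k<K$.
- **A curve point.** $\theta$ is uniform in $[M]$, and $u(\theta)=(1,\theta,\dots,\theta^{m-1})$. Write $a_{jk}(\theta)=\langle w_{jk},u(\theta)\rangle\in[A]$.
- **Digits.** Each *track* $j\in[m]$ has digits $\xi_{js}\in\{0,1\}$ for $0\le s<KS$, divided into $K$ consecutive *blocks* of length $S$. All blocks are independent. Within a block, each successive digit is $1$ with probability $p$ until a $1$ occurs, and the remaining digits are $0$.

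The input is $(u(\theta),v)\in\mathbb R^{2m}$, where

$$v_j=\sum_{s=0}^{KS-1}\xi_{js}\,Q^{-s}\,a_{j,\lfloor s/S\rfloor}(\theta). \tag{5}$$

Thus $v=G_\xi u(\theta)$ for an $m\times m$ matrix $G_\xi$ that depends on $W$ and $\xi$ only. We repeatedly use that the terms of (5) with $s\ge s_0$ sum to at most $2AQ^{-s_0}$.

**Proposition 4.2** (Parity of the digits)**.** *There are $M,b$ with $\log M,\,b\le(tKS\log\Lambda)^{O(1)}$, and a value of $W$, for which the following holds. Every tree of depth at most $t$ with at most $r$ reads per path outputs the parity of $\sum_{j,s}\xi_{js}$ with probability at most*
$$\frac12+\frac{6r}{m^2K}+\frac9K .$$

To prove this, choose for every $W$ a tree $T_W$ with the greatest success probability. It suffices to bound the success probability averaged over $W$. We do so in Sections 4.2 and 4.3.

### 4.2 The Simulation

We first attach to a set a landmark whose position is stable under small translations. Put $\delta=1/(m\Lambda)$.

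**Lemma 4.3** (Landmarks)**.** *Let $X\subseteq\mathbb R^k$ with $k\le m$, and suppose $1/\Lambda\le\operatorname{dist}(y,X)\le\sqrt m$. There are a coordinate $j$, a multiple $\rho\in[0,m]$ of $\delta^2/4$, a number $\alpha\in[-1/2,1/2]$ and a sign $\varepsilon$ such that $\varphi(\mu)=\operatorname{dist}(y+(\alpha+\mu)e_j,X)^2$ satisfies*
$$\varphi(\mu)\le m,\qquad \varepsilon\,\frac{\varphi(\mu)-\rho}{\mu}\ge\delta\qquad\text{for }0<|\mu|\le\delta/8.$$

*Proof.* Let $z$ be a point of the closure of $X$ nearest to $y$. Choose $j$ with $|z_j-y_j|\ge\delta$, and assume by reflection that $z_j>y_j$. Put $\varphi_0(s)=\operatorname{dist}(y+se_j,X)^2$.

The function $\varphi_0(s)-s^2$ is an infimum of affine functions, hence concave. Comparison with $z$ bounds it by $\varphi_0(0)-2\delta s$ for $s\ge0$, with equality at $0$. So all its difference quotients on $[0,\infty)$ are at most $-2\delta$, and those of $\varphi_0$ on $[0,\delta/2]$ are at most $-\delta$. On $[\delta/8,3\delta/8]$ the function $\varphi_0$ falls by at least $\delta^2/4$. It therefore equals a multiple $\rho$ of $\delta^2/4$ at some point $\alpha$ of this interval. ∎

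**States.** The simulation knows $W$ and $\theta$, and reveals the digits of each track from left to right. A *state* consists of pointers $s_j\in\{0,\dots,KS\}$, initially zero, and the digits before them. Let $J=\{j:s_j<KS\}$. For any $\theta'\in[M]$, let $g(\theta')$ be the sum (5) over the revealed digits, evaluated at $\theta'$. Define

$$\phi_{\theta'}(h)=\bigl(u(\theta'),\,g(\theta')+Eh\bigr),\qquad Eh=\sum_{j\in J}2AQ^{-s_j}h_je_j\quad(h\in\mathbb R^J). \tag{6}$$

The *box* of $\theta'$ is $\phi_{\theta'}([0,1]^J)$. The box of $\theta$ contains the true input.

**Cards.** In each state we give every $\theta'$ a *card*. If its whole box reaches one leaf of $T_W$, the card is "stop".

Otherwise the whole box reaches some test, and both children of that test are reached from the box. Pull back the input sets of the two children by $\phi_{\theta'}$. The resulting sets are disjoint and both meet $[0,1]^J$. Lemma 2.1(b), applied to the first of them, gives a grid point $y$ whose ball misses one of the two. Call that set $X$, and let $\varsigma$ be the shape of its child. Lemma 4.3 supplies $j$, $\rho$ and a landmark $\alpha(\theta')$. The card is $(\varsigma,y,j,\rho)$. It does not include the landmark.

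All choices follow a fixed rule depending on $W$, the state and $\theta'$. For given pointers, the number of possible cards is at most
$$Z=1+\Lambda(\Lambda+1)^m\,m\,(4m/\delta^2+1).$$
Set $M=Km(KS+1)^mZ$. Note that $M$ does not depend on $b$.

**Steps.** If the card of $\theta$ is "stop", the simulation halts, and it knows the output of $T_W$. Otherwise let the card be $(\varsigma,y,j,\rho)$, put $k=\lfloor s_j/S\rfloor$, and do the following.

1. Take as *probes* the $m$ smallest $\theta'\in[M]$ that have this card in the current state. If there are fewer than $m$, give up.
2. Reveal $\beta=\xi_{j,s_j}$.
3. Record the vector $V\in\mathbb Z^m$ whose entry at the probe $\theta'$ is
$$\lfloor2A\alpha(\theta')\rfloor-\beta\,a_{jk}(\theta'). \tag{7}$$
4. Increase $s_j$ by one if $\beta=0$. Move it to $(k+1)S$ if $\beta=1$.

The simulation gives up with probability at most $1/K$. To see this, fix $W$ and $\xi$, so that the pointers determine the state. There are at most $(KS+1)^mZ$ pairs of pointers and card, and each causes fewer than $m$ values of $\theta$ to give up.

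There are at most $mKS$ completed steps, and we pad the run with blank steps to this length. Let $C_i$ be the card and probes of step $i$. Write
$$Y_i=(C_i,\beta_i,V_i),\qquad Y=(Y_i)_i,\qquad P_i=(Y_{<i},C_i).$$

Every choice depends only on $W$, $\theta$ and the revealed digits. Given these, the unrevealed digits follow the original process restarted at the pointers. Since $P_i$ determines the state, we obtain the following facts for every nonblank step.

**(F)** Given $P_i$, the array $\xi$ is independent of $W$, and the digit at each pointer $s_j$, $j\in J$, is $1$ with probability $p$, independently across tracks. Given $P_i$ and $\beta_i$, the record $V_i$ is a function of $W$.

### 4.3 The Entropy of the Records

Let $H$ and $I$ denote Shannon entropy and mutual information. Put
$$\Sigma=\sum_iH(V_i\mid P_i,\beta_i),$$
and let $\nu$ be the expected number of revealed ones. The letter $\kappa$ denotes quantities, possibly different at each occurrence, that are bounded by $(tKS\log\Lambda)^{O(1)}$ independently of $b$. Counting cards and probes gives $H(Y)\le\Sigma+\kappa$.

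**Lemma 4.4** (Revealed ones force entropy)**.** $mb\,\nu\le2\Sigma+\kappa$.

*Proof.* Fix a nonblank value $\omega$ of $P_i$, concerning the block $(j,k)$. Let $V^0$ and $V^1$ be the records (7) for $\beta=0$ and $\beta=1$. Both are functions of $W$. Their difference lists the values of the polynomial $a_{jk}$ at $m$ known points, so it determines $w_{jk}$. By (F), and since $p\le1/2$,
$$H(V_i\mid\omega,\beta_i)=(1-p)H(V^0\mid\omega)+pH(V^1\mid\omega)\ge pH(w_{jk}\mid\omega)=pH(w_{jk}\mid\omega,\beta_i=1).$$

Let $H_{jk}$ be the entropy of the conditional law of $w_{jk}$ given the observed value of $Y$. It is a random variable in $[0,mb]$. Further conditioning lowers entropy on average, so the last expression is at least $\mathbb E[\beta_iH_{jk}\mid\omega]$.

Call a block *found* if its $1$ is revealed. Each block is found at most once. Summing over the steps gives
$$\Sigma\ge\mathbb E\sum_{(j,k)\text{ found}}H_{jk}\ge mb\,\nu-\sum_{j,k}\bigl(mb-H(w_{jk}\mid Y)\bigr).$$
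The weights are independent, so the last sum is at most $H(W)-H(W\mid Y)\le H(Y)\le\Sigma+\kappa$. ∎

The reverse inequality uses the sparsity of the digits.

**Lemma 4.5** (Reads limit entropy)**.** *If $2^b\ge32m/\delta$, then $\Sigma\le2(r+m^2)b+\kappa$.*

*Proof.* *One truth table.* Let $\gamma\in\mathbb R^r$ list the constants read on the true path of $T_W$, padded with zeros. Consider all predicates (2) obtained as follows. Choose pointers, which give $E$ by (6), a card $(\varsigma,y,j,\rho)$, a point $\theta'\in[M]$, and an integer $l$ with $|l|\le3A$. Take $u=u(\theta')$ and use the center $y+\frac l{2A}e_j$.

This is a fixed list of at most $2^{b+\kappa}$ predicates. Let $\Theta$ be their truth table at $(\gamma,G_\xi)$. Lemma 2.1(c) gives

$$H(\Theta)\le(r+m^2)b+\kappa. \tag{8}$$

*Quiet steps.* Call a step on track $j$ *quiet* if $\xi_{j',s_{j'}}=0$ for all $j'\in J\setminus\{j\}$. Given $P_i$ and $\beta_i$, this has probability at least $1-mp\ge1/2$. We claim that in a quiet step, $\Theta$ and $P_i$ leave only $O(1/\delta)$ possibilities for each entry of $V_i$.

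Fix a probe $\theta'$, with set $X$, landmark $\alpha$ and record entry $n$. Its card names the same node as the card of $\theta$. That node is a child of a test on the true path, so its input set is $X(\varsigma,\gamma)$. By quietness,
$$\bigl(u(\theta'),G_\xi u(\theta')\bigr)=\phi_{\theta'}(h^*),\qquad h^*=\frac{\beta a_{jk}(\theta')}{2A}e_j+e',\qquad\|e'\|_\infty\le1/Q.$$
The predicate with index $l$ therefore says
$$\operatorname{dist}\bigl(y+(\alpha+\mu)e_j+e',\,X\bigr)^2<\rho,\qquad\text{where}\quad l-n-1<2A\mu\le l-n.$$

Put $\Delta=\lfloor\delta A/8\rfloor\ge4$. If $2\le|l-n|\le\Delta$, then $\mu$ has the sign of $l-n$, and $1/(2A)\le|\mu|\le\delta/8$. Without $e'$, the squared distance differs from $\rho$ by at least $\delta/(2A)$, by Lemma 4.3. Adding $e'$ changes it by at most $3m/Q<\delta/(2A)$. So the predicate has one truth value for all $l\in[n-\Delta,n-2]$ and the opposite value for all $l\in[n+2,n+\Delta]$. These indices belong to the table, because $|n|\le2A$.

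Suppose two integers $n<n'$ both have this property, with the truth values in the same order. If $4\le n'-n\le\Delta$, the index $n+2$ would receive both values. Hence at most $8(4A/\Delta+1)=O(1/\delta)$ integers in $[-2A,2A]$ have the property. This proves the claim.

*The chain rule.* By (F), fixing $\xi$ does not change the law of $V_i$ given $P_i,\beta_i$. For values of $(P_i,\beta_i,\xi)$ that make the step quiet, the claim shows that $\Theta$ removes all but $\kappa$ bits of the entropy of this law. For other values, the mutual information is nonnegative. Therefore
$$H(\Theta)\ge I(\Theta;Y\mid\xi)\ge\sum_iI(\Theta;V_i\mid P_i,\beta_i,\xi)\ge\Sigma/2-\kappa.$$
Combine this with (8). ∎

*Proof of Proposition 4.2.* The two lemmas give $mb\,\nu\le4(r+m^2)b+\kappa$. Take $b$ to be at least this $\kappa$ and at least $\log(32m/\delta)$. Then
$$\nu\le(4r+5m^2)/m.$$

A block contains a $1$ with probability $q=1-(1-p)^S\in[1/3,1/2]$. When the simulation ends, let $q_{jk}\le q$ be the conditional probability that block $(j,k)$ contains an unrevealed $1$. Put $U=\sum q_{jk}$ and $U_0=qmK$. Then $0\le U\le U_0$ and $\mathbb EU=U_0-\nu$.

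Given $W$, $\theta$ and the revealed digits, the blocks are independent. So the bias of the parity is
$$\prod_{j,k}(1-2q_{jk})\le e^{-2U}\le1-U/U_0+e^{-2U_0},$$
where the last step uses convexity. Unless the simulation gave up, the same information determines the output of $T_W$. Its success probability is thus at most
$$\frac12+\frac{\nu}{2U_0}+\frac{e^{-2U_0}}2+\frac1K\le\frac12+\frac{6r}{m^2K}+\frac9K.\qquad∎$$

### 4.4 A Network That Decodes the Digits

It remains to compute the parity within the prescribed depth and width.

*Proof of Theorem 4.1.* Put $m=\lfloor d_0/16\rfloor$ and $F=\lfloor2d/d_0\rfloor\ge2$. Set the unused input coordinates to zero. The network carries $u$, a counter, and two numbers per track: a residual $x$, initially $v_j$, and an auxiliary value $y$. All are nonnegative on the support, so they pass through rectifiers unchanged.

Two hidden units compute
$$\operatorname{gate}(z,y)=\sigma(2AQ^{KS}z)-\sigma(2AQ^{KS}z-y).$$
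For $0\le y\le2A$ this is $0$ when $z\le0$, and $y$ when $z\ge Q^{-KS}$. We call $z$ *off* in the first case and *on* in the second. The tracks are decoded in parallel, in one of two ways.

*Narrow case, $F\le m$.* Let $S$ be the least power of $F$ that is at least $m$, so $S\le m^2$. Suppose the blocks before block $k$ have been subtracted from $x$, and write $a=a_{jk}$. Let $s^*$ be the position of the $1$ in block $k$, or $(k+1)S$ if there is none. Then $x\le2AQ^{-s^*}$, and $x\ge Q^{-s^*}a$ if there is a $1$.

We search for $s'=\min(s^*,(k+1)S-1)$ while maintaining $y=Q^{-l}a$. Initially $l=kS$, and $y$ is a linear function of $u$. For the strides $g=S/F,S/F^2,\dots,1$ in turn, the interval $[l,l+Fg)$ lies in the block and contains $s'$. For $1\le i<F$ put
$$z_i=x-4AQ^{-ig}y.$$
If $s^*\ge l+ig$, then $z_i$ is off. Otherwise $z_i\ge Q^{-l-ig}a(Q-4A)$, and it is on. So one layer can replace $y$ by
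$$Q^{-(F-1)g}y+\sum_{i=1}^{F-1}\bigl(Q^{-(i-1)g}-Q^{-ig}\bigr)\operatorname{gate}(z_i,y).$$
This telescopes to $Q^{-i^*g}y$, where $s'\in[l+i^*g,\,l+(i^*+1)g)$, which maintains the invariant.

At the end $y=Q^{-s'}a$. Now $z=x-y/2$ is on if the block contains a $1$, and off otherwise. One more layer subtracts $\operatorname{gate}(z,y)$ from $x$ and adds $\operatorname{gate}(z,1)$ to the counter. A block takes $1+\log_FS\le3\log m/\log F$ layers.

*Wide case, $F>m$.* Let $S=m$. One layer decodes the next $\lfloor\log F/\log(m+1)\rfloor$ blocks, which end just before some position $s_1$. They admit at most $F$ digit strings. List these in lexicographic order, and let $0=y_0,y_1,\dots$ be their contributions to (5). Each $y_i$ is linear in $u$.

If consecutive strings first differ at position $s$, then
$$2A\ge y_i-y_{i-1}\ge Q^{-s}-2AQ^{-s-1}\ge Q^{1-s_1}/2.$$
For the true index $i^*$ we have $0\le x-y_{i^*}\le2AQ^{-s_1}\le Q^{1-s_1}/4$. Hence $z_i=x-(y_{i-1}+y_i)/2$ is on for $i\le i^*$ and off for $i>i^*$. Subtract $\sum_i\operatorname{gate}(z_i,y_i-y_{i-1})=y_{i^*}$ from $x$. If $n_i$ is the number of ones in string $i$, add $\sum_i(n_i-n_{i-1})\operatorname{gate}(z_i,1)$ to the counter.

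*Size.* In both cases a layer has at most $4mF+3m+1\le8mF\le d$ units. Let $K$ be the number of blocks decoded in $\lfloor L/2\rfloor$ layers. Then $K=\Theta(L\log F/\log m)$, so $m^2K=\Theta(\Psi)$. Also $K\ge216$ when $C$ is large.

The counter ends at an integer $n\le mK$. Put $i_0=\lceil\log(mK)\rceil$ and apply $n\mapsto|n-2^i|$ for $i=i_0-1,\dots,1$. This preserves parity and ends in $\{0,1,2\}$, so $1-|n-1|$ is the parity. These maps use $i_0=O(\log d_0+\log L)$ hidden layers of two units each. By (1) they fit, together with the output layer, in the remaining depth. Pad with identity layers and zero units.

*Conclusion.* Apply Proposition 4.2 with $r=\min(t,\lfloor m^2K/200\rfloor)$. A tree of depth at most $t$ with at most $m^2K/200$ reads per path succeeds with probability at most $1/2+6/200+9/216<7/12$. All weights and inputs are rationals of $O(KS\log Q)$ bits, which is $(tLd\log\Lambda)^{O(1)}$. Both assertions now follow from Lemma 2.1. ∎

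### 4.5 The Tight Bound

**Corollary 4.6** (Single queries and online batches)**.** *Assume (1), and let $c$ be a sufficiently large constant. Restrict weights, biases and inputs to rationals of at most $(Ld)^c$ bits.*

*(i) Every network has a randomized tree of depth $O_c(\Psi)$ that evaluates each input exactly with probability at least $1-1/(Ld)$.*

*(ii) For some network, every randomized tree that evaluates each input to additive error below $1/2$ with probability at least $2/3$ has expected cost $\Omega(\Psi)$ on some input.*

*(iii) For that network, answering $B$ queries online, each with the guarantee in (ii), has worst-case expected cost $\Omega(B\Psi)$, even with unlimited memory between queries.*

*Proof.* For (i), apply Theorem 3.1 with $D=\sqrt{d_0}$. Here $\lambda=O_c(\log(Ld))$. By (1), this is both $O_c(d_0)$ and $O_c(L\log(2d/d_0))$. Also $d_0^2=O(\Psi)$ and $Ld_0^{3/2}\log d=O(\Psi)$. Substituting (3) into (4) gives $O_c(\Psi)$.

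For (ii), apply Theorem 4.1 with $t=\lceil\Psi\rceil$. Compare the evaluator's output with $1/2$ to obtain a bit. Let $T$ be the expected cost of this procedure on the hard distribution, and cut it off after $12T$ steps. The success probability remains at least $2/3-1/12=7/12$, and some fixed choice of the randomness does as well. Either $12T>t$, or Theorem 4.1 gives $12T=\Omega(\Psi)$.

For (iii), draw the queries independently from the hard distribution. The memory left by earlier queries is independent of the current one, so it can be treated as the random choice of a tree and its constants. Each operation uses at most two of these constants. The proof of (ii) therefore bounds the expected cost of every query, and we sum over the queries. ∎

## A PROOF FROM SECTION 2

We use three classical facts.

- **Quantifier elimination** (Basu et al., 2006, Chapter 14). An existential formula with $n$ variables in total and $s$ real polynomials of degree at most two has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(2s)^{n^{O(1)}}$.
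- **Sign patterns** (Warren, 1968; Pollack & Roy, 1993). Any $s$ real polynomials of degree at most $\Delta$ in $n$ variables realize $(O(s\Delta))^n$ vectors of signs in $\{-,0,+\}^s$.
- **Markov's polynomial inequality.** If a polynomial has degree at most $\Delta$ and absolute value at most $1$ on $[0,1]$, its derivative has absolute value at most $2\Delta^2$ there.

*Proof of Lemma 2.1.* Each step has $t^{O(1)}$ descriptions, which gives (a).

Introduce one variable for each value computed along a shape. Each step is then a Boolean combination of $O(1)$ quadratic sign conditions. By quantifier elimination, each predicate (2), and each preimage in (b), is described by at most $\Delta$ polynomials of degree at most $\Delta$, where $\log\Delta\le t^{O(1)}$. The bound is independent of the real coefficients. Counting the sign patterns of $n\Delta$ polynomials in the $r+m^2$ variables $(\gamma,G)$ proves (c).

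For (b), let $P$ be the product of the nonzero polynomials describing the preimage. Its degree is at most $\Delta^2$. Choose a maximizer of $|P|$ on $[0,1]^k$, and a subcube of $[0,1]^k$ of side $1/(4k\Delta^4)$ containing it. By Markov's inequality in each coordinate, $P$ has no zero on this subcube. All the describing polynomials therefore have constant sign there. Once $\Lambda\ge16m\Delta^4$, the subcube contains a ball of the required kind.

*The o-minimal case.* An expansion of the real field is o-minimal if its definable subsets of the line are finite unions of points and intervals. The expansion by $\exp$ is an example (Wilkie, 1996). Part (a) is unchanged.

In such a structure, $n$ instances of a fixed finite set of formulas take $O(n^s)$ joint truth values as $s$ common free variables vary (Johnson & Laskowski, 2010; Aschenbrenner et al., 2016). This gives (c).

For (b), let $B$ be the boundary of the preimage. It is closed, has empty interior, and belongs to a fixed definable family. Its intersections with affine subspaces have a uniformly bounded number of connected components (van den Dries, 1998). Take a grid of spacing $1/g$, translated so that its vertices in the unit cube avoid $B$.

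If a closed cell inside the unit cube meets $B$, choose a minimal face that does. This face has positive dimension and its relative boundary avoids $B$. It therefore contains a whole component of the intersection of $B$ with its affine hull. There are $O(g^{k-1})$ such hulls, and each face belongs to at most $2^k$ cells. So only $O(g^{k-1})$ cells meet $B$, while at least $(g-1)^k$ cells lie in the unit cube.

For a large $g$, uniform over the family, one of these cells misses $B$. Being connected, it lies inside the preimage or outside it. Any $\Lambda\ge4g$ now gives (b). ∎
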